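\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ox}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\RCO}{R_{\mathrm{CO}}^{cq}}

\begin{document}

\title{A Short Proof of the Salek--Winter Bounds on the
Distillation of Common Randomness and GHZ States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
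Salek and Winter [IEEE Trans. Inf. Theory 68(2):976--988, 2022] gave lower
bounds on the rate at which several parties can distill common randomness from
copies of a finite-dimensional quantum state, and Greenberger--Horne--Zeilinger
(GHZ) states from copies of a pure one. Each bound is the entropy of the outcomes
of local instruments (with one Kraus operator per outcome in the GHZ case), minus
the rate of communication for omniscience with quantum side information.
We give a short proof of both bounds in full, including the simultaneous decoder
for independent $2$-universal hashing on which they rest. Seen from the systems
that the decoder does not hold, a hash function is a partial dephasing. Expanding
the product of these dephasings gives one term for each rate constraint, and each
term is bounded separately by the Cauchy--Schwarz inequality. Uhlmann's theorem
then supplies a decoder that is already coherent. The proof uses no joint
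typicality lemma, tilted subspaces or hypothesis testing, and the GHZ protocol
needs one broadcast per party and no borrowed entanglement.
\end{abstract}

\section{Introduction and preliminaries}
A basic question of quantum Shannon theory is how much of a standard resource can
be extracted from many copies of a given state by local operations and classical
communication (LOCC). For two parties who hold a pure state and want EPR pairs,
the answer is the entropy of entanglement \cite{BBPS}. For $m$ parties, two
natural targets are common randomness (CR), that is, uniform bits known to
everyone, and its coherent counterpart, the GHZ state
$\ket{\Gamma_m}=\frac{1}{\sqrt2}(\ket{0}^{\ox m}+\ket{1}^{\ox m})$.

For classical sources, Csisz\'ar and Narayan \cite{CN} introduced
\emph{communication for omniscience}: the parties broadcast hashes of their data
until everyone knows all of it, and their net gain is its entropy minus the
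communication. Vrana and Christandl \cite{VC} showed that this quantity, evaluated
on the outcomes of local basis measurements of a pure state, is an achievable GHZ
rate. Salek and Winter \cite{SW} improved the bound by letting each party keep a
quantum system to help with the decoding. Suppose that $m\geq2$ parties share
$\rho^{A_1\ldots A_m}$, and that party $i$ applies an instrument
$(\cE^i_{x_i})_{x_i\in\cX_i}$ with classical output $X_i$ and quantum output
$A_i'$. With $X=X_1\ldots X_m$, the resulting state is
\begin{equation}
  \label{eq:omega}
  \omega=\sum_{x}\proj{x}^{X}\ox\omega_x^{A_1'\ldots A_m'},\qquad
  \omega_x=(\cE^1_{x_1}\ox\cdots\ox\cE^m_{x_m})(\rho).
\end{equation}
Let $\RCO$ be the minimum of $R_1+\cdots+R_m$ subject to
\begin{equation}
  \label{eq:region}
  \forall j\in[m]\quad\forall\,\emptyset\neq I\subseteq[m]\setminus\{j\}\qquad
  \sum_{i\in I}R_i\geq S(X_I|X_{I^c}A_j')_\omega .
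\end{equation}
The main results of \cite{SW} are that $H(X)-\RCO$ is an achievable net rate of
CR, and that it is an achievable GHZ rate if $\rho$ is pure and every
$\cE^i_{x_i}$ has a single Kraus operator.

The difficulty is that one set of hash functions must serve $m$ decoders with
different side information. With one decoder, the single-sender theorem
\cite{DW:compression} can be combined with successive decoding and time sharing
\cite{Winter:PhD}, but the time sharing depends on the decoder. Salek and Winter
therefore construct a \emph{simultaneous} decoder. It has to exclude, for every
set $I$ of senders, the event that exactly the data of the senders in $I$ are
wrong, and the tests for these events need not commute. They merge the tests by
Sen's joint typicality lemma \cite{Sen}, and conclude with the Hayashi--Nagaoka
inequality \cite{HN} and the quantum Stein lemma. The simplest complete proof of
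this decoder that we know is the recent one of Wilde \cite{Wilde}. It attaches
auxiliary labels to the states, merges the tests by an elementary form of Sen's
tilted subspaces, analyses a pretty-good measurement by Cheng's trace inequality
\cite{Cheng}, removes the labels, and applies Stein's lemma.

The passage to GHZ states in \cite{SW} takes further machinery. The hash values
are sent coherently using borrowed GHZ states, and the loan is eliminated by the
resource calculus \cite{DHW} and entanglement combing \cite{YE}. The same authors
later treated conference key and mixed initial states \cite{SW2}. Sun
\cite[Lemma~3]{Sun} showed that the conference key and GHZ capacities of a pure
state coincide, so the GHZ bound also follows from the key bound of \cite{SW2}.
That bound in turn rests on the same decoder and on privacy amplification.

The proof given here has no tests to merge. We purify the source and look at the
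systems that the decoder does \emph{not} hold. On them, handing over a hash value
acts as a partial dephasing of the data, and by Uhlmann's theorem the data can be
decoded if the dephasing is nearly complete. The coherence that survives is
exactly a sum of one term for each nonempty $I$. We apply the triangle inequality
first and introduce typical projectors afterwards, so projectors chosen for
different $I$ never meet. The decoder comes out as an isometry that hardly
disturbs the state, and a local relabelling then produces the GHZ states.

The ingredients have clear precedents. Dupuis, Szehr and Tomamichel \cite{DST}
proved single-sender channel coding theorems by showing that correlations with
the environment become classical; see also Renes's duality between compression
and privacy amplification \cite{Renes}. Expanding a product of independent random
maps and smoothing each term separately is the telescoping trick of Colomer and
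Winter \cite{CW} and of Cheng, Gao and Berta \cite{CGB}, who used it for
decoupling and convex splitting. The estimate of a single term follows the usual
pattern of decoupling proofs \cite{HOW}. Our contribution is to apply the
expansion to the dephasings induced by hash functions. There each term just
deletes entries of a matrix, and the required second moment bound is the
definition of $2$-universality. In the GHZ protocol, measuring the hash values is
familiar from \cite{DW:key,VC} (see also \cite{SW2,Sun}), and the controlled
permutations are those of \cite{SW}, cf.\ \cite{SVW}.

Section~\ref{sec:CR} treats omniscience and CR, Section~\ref{sec:GHZ} treats GHZ
states, and Section~\ref{sec:end} concludes with an example. The decoder is
constructed in the Appendix, which can be read first. Apart from elementary facts
about norms and entropies, we use only the two textbook lemmas stated at its end:
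Uhlmann's theorem and the typical subspace theorem for a single state.

\medskip
\textbf{Notation.} All alphabets and dimensions are finite, and logarithms are
binary. We write $[m]=\{1,\ldots,m\}$, $I^c=[m]\setminus I$ and
$X_I=(X_i:i\in I)$. The Shannon and von Neumann entropies are $H$ and $S$, and
$S(A|B)=S(AB)-S(B)$. A letter is a tuple $x=(x_1,\ldots,x_m)$ in
$\cX=\cX_1\times\cdots\times\cX_m$. A sequence of letters is written
$\bx=(x^{(1)},\ldots,x^{(n)})\in\cX^n$, and $\bx_i\in\cX_i^n$ is the part that
belongs to party $i$. The type of $\bx$ is the empirical distribution of its
letters. Given vectors $\ket{\psi_x}$ and functions $f_i$ on $\cX_i^n$, we put
\[
  \ket{\psi_\bx}=\ket{\psi_{x^{(1)}}}\ox\cdots\ox\ket{\psi_{x^{(n)}}},\qquad
  f(\bx)=\bigl(f_1(\bx_1),\ldots,f_m(\bx_m)\bigr).
\]
Vectors need not be normalised. Registers named $Y$ or $Y_j$ have the orthonormal
basis $\{\ket{\bx}:\bx\in\cX^n\}$. The Euclidean, trace and Hilbert--Schmidt norms
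are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$, and we use the Cauchy--Schwarz
inequality in the form $\|TT'\|_1\leq\|T\|_2\|T'\|_2$. All limits are for
$n\to\infty$.

\section{Omniscience and common randomness}
\label{sec:CR}
The parties share $\rho^{\ox n}$ and have a noiseless classical broadcast channel.
Since broadcasting creates CR by itself, its cost is subtracted from the yield.

\medskip
\begin{definition}[Distillable CR]
Consider LOCC protocols on $\rho^{\ox n}$, one for each $n$, in which at most
$b_n$ bits are broadcast in total and party $j$ outputs $V_j\in[N_n]$. Suppose
that $\Pr\{V_1=\cdots=V_m\}\to1$ and that the total variation distance of $V_1$
from uniform tends to $0$. The distillable CR, $D_{\mathrm{CR}}(\rho)$, is the
supremum of $\liminf\frac1n(\log N_n-b_n)$ over all such sequences of protocols.
\end{definition}

\medskip
Both distillation theorems follow from the next two lemmas. Choose a system $E$
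and vectors $\ket{\psi_x}$ on $A_1'\ldots A_m'E$ with
$\Tr_E\proj{\psi_x}=\omega_x$, so that $\|\psi_x\|^2=\Pr\{X=x\}$. The first lemma
says that every party can write down $\bx$ while leaving $\ket{\psi_\bx}$ almost
intact.

\medskip
\begin{lemma}[Coherent omniscience]
\label{lemma:CO}
Let $R_1,\ldots,R_m$ satisfy all inequalities in \eqref{eq:region} strictly. Then
there are, for each $n$, functions $f_i:\cX_i^n\to\{0,1\}^{\lceil nR_i\rceil}$ and
isometries $W^j_{u,\bx_j}:(A_j')^n\to(A_j')^n\ox Y_j$ such that
\begin{equation}
  \label{eq:CO}
  \varepsilon_n:=\sum_{\bx}\Bigl\|\Bigl(\bigotimes_{j=1}^m W^j_{f(\bx),\bx_j}\Bigr)
      \ket{\psi_\bx}-\ket{\psi_\bx}\ket{\bx}^{\ox m}\Bigr\|^2\longrightarrow0 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Draw functions $F_i:\cX_i^n\to\{0,1\}^{\lceil nR_i\rceil}$ uniformly and
independently. For each $j$, apply Lemma~\ref{lemma:decoder} of the Appendix with
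$B=A_j'$, with the other $A_i'$ included in $E$, and with $F_j$ replaced by
$\bx_j\mapsto(F_j(\bx_j),\bx_j)$. This function has no collisions, so its rate in
\eqref{eq:collision} may be taken as large as we like. That meets the conditions
\eqref{eq:SW} with $j\in I$, and those with $j\notin I$ hold by assumption for
small $\delta$. We obtain isometries $W^j_{u,\bx_j}$ (chosen arbitrarily for
labels that never occur) such that
\[
  e_j(\bx):=\bigl\|W^j_{F(\bx),\bx_j}\ket{\psi_\bx}-\ket{\psi_\bx}\ket{\bx}^{Y_j}\bigr\|
  \qquad\text{satisfies}\qquad
  \EE\sum_j\sum_\bx e_j(\bx)^2\longrightarrow0 .
\]
Fix a realisation $f$ of $F$ for which this double sum is at most its mean. For a
given $\bx$, replace the $W^j$ in \eqref{eq:CO}, one at a time, by the isometry
that appends $\ket{\bx}^{Y_j}$. The other factors are isometries on other systems,
so the $j$-th replacement moves the vector by $e_j(\bx)$. Hence
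$\varepsilon_n\leq\sum_\bx\bigl(\sum_je_j(\bx)\bigr)^2
\leq m\sum_j\sum_\bx e_j(\bx)^2\to0$.
\end{IEEEproof}

\medskip
The second lemma is the classical device of cutting type classes into pieces of
convenient size, cf.\ \cite{Elias,BBPS}.

\medskip
\begin{lemma}[Cells]
\label{lemma:cells}
For each $n$, let $g$ be a function on $\cX^n$ with at most $2^{nr+o(n)}$ values.
Let $0<R<H(X)-r$ and $k=\lfloor nR\rfloor$. Then there are disjoint subsets of
$\cX^n$, called cells, such that each cell has $2^k$ elements, both $g$ and the
type are constant on each cell, and $X^n$ lies in a cell with probability tending
to $1$.
\end{lemma}

\begin{IEEEproof}
Sort the sequences by their type and their value of $g$, and cut each class into
as many cells as possible. There are at most $(n+1)^{|\cX|}2^{nr+o(n)}$ classes,
and each leaves fewer than $2^k$ sequences over. So for some $\delta>0$ and all
large $n$, at most $2^{n(H(X)-2\delta)}$ sequences are left over. Those of
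probability at most $2^{-n(H(X)-\delta)}$ have total probability at most
$2^{-n\delta}$. The others are atypical, and their total probability vanishes by
Lemma~\ref{lemma:typical}.
\end{IEEEproof}

\medskip
\begin{theorem}[{Salek and Winter \cite[Thm.~5]{SW}}]
\label{thm:CR}
For every state $\rho^{A_1\ldots A_m}$ and all local instruments, with $\omega$
and $\RCO$ as in \eqref{eq:omega} and \eqref{eq:region},
\[
  D_{\mathrm{CR}}(\rho)\geq H(X)-\RCO .
\]
\end{theorem}

\begin{IEEEproof}
We may assume that the bound is positive. Take rates and a code as in
Lemma~\ref{lemma:CO}. Party $j$ applies its instrument to each copy and broadcasts
$f_j(\bx_j)$. Knowing $u=f(\bx)$, it then applies $W^j_{u,\bx_j}$ and measures
$Y_j$. The projector $\one-\proj{\bx}^{\ox m}$ annihilates
$\ket{\psi_\bx}\ket{\bx}^{\ox m}$, so by \eqref{eq:CO} all parties obtain $\bx$
except with probability at most $\varepsilon_n$.

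Take the cells of Lemma~\ref{lemma:cells} for constant $g$ and any $0<R<H(X)$, and
number the elements of each cell by $[2^k]$. Every party outputs the number of its
decoded sequence, or $1$ if that sequence is in no cell. Sequences of one type are
equally likely, so the number of $\bx$ is uniform given that $\bx$ is in a cell.
Thus the net rate $R-\sum_iR_i$ is achieved. Let $R\to H(X)$ and
$\sum_iR_i\to\RCO$.
\end{IEEEproof}

\section{GHZ states from pure states}
\label{sec:GHZ}
We now run the same code on a pure state and measure only the hash values.

\medskip
\begin{definition}[GHZ capacity]
The capacity $C_{\mathrm{GHZ}}(\psi)$ is the supremum of $\liminf k_n/n$ over
sequences of LOCC protocols, with free classical communication, that turn
$\psi^{\ox n}$ into a state whose trace distance from $\proj{\Gamma_m}^{\ox k_n}$
tends to $0$.
\end{definition}

\medskip
\begin{theorem}[{Salek and Winter \cite[Thm.~13]{SW}}]
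\label{thm:GHZ}
Let $\rho=\proj{\psi}$ be a pure state of $A_1\ldots A_m$, and let the instruments
have the form $\cE^i_{x_i}(\cdot)=M^i_{x_i}(\cdot)(M^i_{x_i})^\dagger$. With
$\omega$ and $\RCO$ as in \eqref{eq:omega} and \eqref{eq:region},
\[
  C_{\mathrm{GHZ}}(\psi)\geq H(X)-\RCO .
\]
\end{theorem}

\begin{IEEEproof}
Here we can take $E$ trivial and
$\ket{\psi_x}=(M^1_{x_1}\ox\cdots\ox M^m_{x_m})\ket{\psi}$. We may again assume
that the bound is positive. Given $0<R<H(X)-\RCO$, choose rates that satisfy
\eqref{eq:region} strictly and have $R<H(X)-\sum_iR_i$. Take the code of
Lemma~\ref{lemma:CO}, and the cells of Lemma~\ref{lemma:cells} for $g=f$ and
$k=\lfloor nR\rfloor$. Write $\bx(c,v)$, $v\in[2^k]$, for the elements of cell $c$.

First, party $j$ applies the isometry $\sum_{x_j}\ket{x_j}^{X_j}\ox M^j_{x_j}$ to
each copy and computes $f_j(\bx_j)$ into a register $U_j$. With $U=U_1\ldots U_m$,
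the state is
\[
  \sum_\bx\ket{\bx}^{X^n}\ket{\psi_\bx}\ket{f(\bx)}^{U}.
\]
Each party measures its $U_j$ and broadcasts the outcome. From now on $U$ serves
only as a control, and in the end it is discarded. We therefore get the same
output state if we leave $U$ unmeasured in the calculation.

Second, party $j$ applies $W^j_{u,\bx_j}$, controlled by the broadcast $u$ and by
its register $X_j^n$. By \eqref{eq:CO}, the resulting vector is within
$\sqrt{\varepsilon_n}$ of
$\sum_\bx\ket{\bx}\ket{\psi_\bx}\ket{f(\bx)}\ket{\bx}^{\ox m}$. By
Lemma~\ref{lemma:cells}, it is then within $o(1)$ of
\begin{equation}
  \label{eq:ideal}
  \sum_{\bx\text{ in a cell}}\ket{\bx}^{X^n}\ket{\psi_\bx}\ket{f(\bx)}^U
       \ket{\bx}^{Y_1}\cdots\ket{\bx}^{Y_m}.
\end{equation}

Third, the parties relabel. The type is constant on a cell, so we can fix a
permutation $\pi_{c,v}$ of the $n$ positions that takes $\bx(c,v)$ to $\bx(c,1)$.
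If every party permutes its $n$ systems $A_j'$ by $\pi_{c,v}$, the product vector
$\ket{\psi_{\bx(c,v)}}$ becomes exactly $\ket{\psi_{\bx(c,1)}}$. Party $j$ applies
the map
\[
  \ket{\bx_j}^{X_j^n}\ket{\bx}^{Y_j}\ox\ket{\phi}\ \longmapsto\
  \ket{v}^{V_j}\ket{c}^{C_j}\ox\pi_{c,v}\ket{\phi}
  \qquad\text{for }\bx=\bx(c,v),\ \ket{\phi}\in(A_j')^n,
\]
where $V_j$ consists of $k$ qubits. This map preserves inner products, so for
large enough $C_j$ it extends to an isometry on all of $X_j^nY_j(A_j')^n$. Since
$f$ is also constant on each cell, \eqref{eq:ideal} turns into
\[
  \Bigl(\sum_{v\in[2^k]}\ket{v}^{\ox m}\Bigr)\ox
  \Bigl(\sum_c\ket{c}^{\ox m}\ket{\psi_{\bx(c,1)}}\ket{f(\bx(c,1))}^U\Bigr).
\]
The first factor is a multiple of $\ket{\Gamma_m}^{\ox k}$, and the true final
vector is a unit vector within $o(1)$ of this product. Hence the trace distance
between the state of $V_1\ldots V_m$ and $\proj{\Gamma_m}^{\ox k}$ tends to $0$,
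and the rate $R$ is achieved.
\end{IEEEproof}

\medskip
\begin{remark}
Party $j$ sends one message of $\lceil nR_j\rceil$ bits, without waiting for the
others, and no entanglement besides $\psi^{\ox n}$ is used at any stage. The two
other omniscience bounds in \cite{SW} are special cases. Trivial systems $A_i'$ in
Theorem~\ref{thm:CR} give the CR bound for local POVMs, and
$M^i_{x_i}=\proj{x_i}$ in Theorem~\ref{thm:GHZ} gives the bound of Vrana and
Christandl \cite{VC}.
\end{remark}

\section{Conclusion}
\label{sec:end}
Both bounds come from one fact: independent hash functions with rates inside the
Slepian--Wolf region dephase the data almost completely, as seen from outside the
decoder. What remains is counting. For CR the cells need only respect the type,
and the communication is subtracted afterwards. For GHZ states they must also
respect the broadcast, and this costs the same rate.

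\medskip
\begin{example}
Take $\ket{W}=\frac1{\sqrt3}(\ket{001}+\ket{010}+\ket{100})$ and the computational
bases. Then $H(X)=\log3$, and \eqref{eq:region} reads $R_i\geq0$ and
$R_i+R_{i'}\geq\frac23$ for $i\neq i'$. The optimum is $R_1=R_2=R_3=\frac13$. The
protocol above thus approaches the known GHZ rate $\log3-1$ \cite{SVW,VC,SW} with
one broadcast of just over a third of a bit per copy from each party.
\end{example}

\medskip
We have simplified the proof of the rates and have not improved them. The
constructions of Sen \cite{Sen} and Wilde \cite{Wilde} also give explicit
measurements and one-shot bounds in terms of hypothesis testing, which we neither
need nor derive. It would be interesting to know which other uses of tilted
subspaces in network coding can be replaced by the expansion \eqref{eq:expand}
below.

\appendix[Simultaneous decoding of correlated sources with quantum side information]

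Consider any classical-quantum state $\rho^{XB}$ with $X=X_1\ldots X_m$, where
sender $i$ observes $X_i$ and the decoder holds $B$. Write it as
\[
  \rho^{XB}=\sum_x\proj{x}\ox\Tr_E\proj{\psi_x},\qquad\ket{\psi_x}\in B\ox E .
\]

\begin{lemma}[Coherent simultaneous decoder]
\label{lemma:decoder}
Fix $\delta>0$. For each $n$, let $F_1,\ldots,F_m$ be independent random functions
on $\cX_1^n,\ldots,\cX_m^n$ with
\begin{equation}
  \label{eq:collision}
  \Pr\{F_i(\bx_i)=F_i(\by_i)\}\leq2^{-nR_i}\qquad\text{whenever }\bx_i\neq\by_i,
\end{equation}
where the rates, which may depend on $n$, satisfy
\begin{equation}
  \label{eq:SW}
  \forall\,\emptyset\neq I\subseteq[m]\qquad
  R_I:=\sum_{i\in I}R_i\geq S(X_I|X_{I^c}B)_\rho+3\delta .
\end{equation}
Then there are isometries $W_u:B^n\to B^n\ox Y$, depending on $F$ and labelled by
its values $u$, such that
\begin{equation}
  \label{eq:decode}
  \EE\sum_\bx\bigl\|W_{F(\bx)}\ket{\psi_\bx}-\ket{\psi_\bx}\ket{\bx}^Y\bigr\|^2
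  \longrightarrow0 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
View an operator $T$ on $X^nE^n$ as a matrix of blocks $\bra{\bx}T\ket{\by}$. For a
function $g$ on $\cX^n$, let $\Delta_g$ be the dephasing that keeps the blocks with
$g(\bx)=g(\by)$ and deletes the others. It is an average of unitary conjugations
(give each value of $g$ an independent random sign), so it does not increase the
trace norm of any operator. The unit vector
\[
  \ket{\Psi_g}=\sum_\bx\ket{\bx}^{X^n}\ket{\psi_\bx}^{B^nE^n}\ket{g(\bx)}
\]
has marginal $\Delta_g(\gamma)$ on $X^nE^n$, where
$\gamma=\sum_{\bx,\by}\ket{\bx}\!\bra{\by}\ox\Tr_{B^n}\ket{\psi_\bx}\!\bra{\psi_\by}$.
For $g(\bx)=(\bx_i:i\in J)$, write $\Delta_J$ for $\Delta_g$ and put
$\sigma_J=\Delta_J(\gamma)$. In this case $\Psi_g$ is a tensor power, and its
marginal on the other two registers is $(\rho^{X_JB})^{\ox n}$. So $\sigma_J$ is
the $n$-th tensor power of a state of entropy $S(X_JB)$.

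\smallskip
\emph{Step 1: dephasing suffices.} Apply Lemma~\ref{lemma:Uhlmann} to $\Psi_F$ and
$\Psi_{\id}$ with $K=X^nE^n$. The last register of $\Psi_{\id}$ is $Y$, and that of
$\Psi_F$, spanned by the values of $F$, is no larger. We get an isometry $W$, and
set $W_u\ket{\phi}=W(\ket{\phi}\ket{u})$ for $\ket{\phi}\in B^n$. The vectors
$\ket{\bx}^{X^n}$ are orthonormal, so the sum in \eqref{eq:decode} equals
\[
  \bigl\|W\ket{\Psi_F}-\ket{\Psi_{\id}}\bigr\|^2
  \leq\bigl\|\Delta_F(\gamma)-\sigma_{[m]}\bigr\|_1 .
\]

\emph{Step 2: expansion.} Regard $F_i$ as a function of $\bx$, and put
$\Theta_i=\Delta_{F_i}-\Delta_{\{i\}}$. This map keeps exactly the blocks at which
$F_i$ has a collision, that is, $\bx_i\neq\by_i$ and $F_i(\bx_i)=F_i(\by_i)$. All
these maps commute. Multiplying out $\Delta_F=\prod_i(\Delta_{\{i\}}+\Theta_i)$
gives
\begin{equation}
  \label{eq:expand}
  \Delta_F(\gamma)-\sigma_{[m]}
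   =\sum_{\emptyset\neq I\subseteq[m]}\Theta_I(\sigma_{I^c}),
  \qquad\Theta_I:=\prod_{i\in I}\Theta_i .
\end{equation}
For every operator $T$ that does not depend on $F$, Hermitian or not, we have:
\begin{enumerate}
  \item[(a)] $\|\Theta_I(T)\|_1\leq2^{|I|}\|T\|_1$, because each $\Theta_i$ is a
        difference of two dephasings;
  \item[(b)] $\Theta_I(PT)=P\,\Theta_I(T)$ for block diagonal $P$, because
        $\Theta_I$ multiplies each block by a scalar;
  \item[(c)] $\EE\|\Theta_I(T)\|_2^2\leq2^{-nR_I}\|T\|_2^2$, because
        $\|\cdot\|_2^2$ is additive over blocks, and by \eqref{eq:collision} and
        independence each block is kept with probability at most $2^{-nR_I}$.
\end{enumerate}

\smallskip
\emph{Step 3: one term at a time.} Fix $I\neq\emptyset$ and write
$\sigma=\sigma_{I^c}$. Let $P$ and $Q$ be the $\delta$-typical projectors of
$\sigma_{[m]}$ and $\sigma$, respectively (Lemma~\ref{lemma:typical}), so that
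$\Tr Q\sigma\to1$. As a spectral projector of $\sigma_{[m]}$, the operator $P$ is
block diagonal. Since $\sigma$ and $\sigma_{[m]}$ have the same diagonal blocks,
also $\Tr P\sigma=\Tr P\sigma_{[m]}\to1$. Cauchy--Schwarz, with
$\sigma=\sqrt\sigma\sqrt\sigma$, gives
\[
  \|\sigma-PQ\sigma\|_1\leq\|(\one-P)\sigma\|_1+\|(\one-Q)\sigma\|_1
  \leq\sqrt{1-\Tr P\sigma}+\sqrt{1-\Tr Q\sigma}\longrightarrow0 .
\]
Therefore
\begin{align*}
  \EE\|\Theta_I(\sigma)\|_1
   &\leq\EE\|P\,\Theta_I(Q\sigma)\|_1+o(1)\\
   &\leq\|P\|_2\;2^{-nR_I/2}\,\|Q\sigma\|_2+o(1)\\
   &\leq2^{\frac n2\left(S(XB)-S(X_{I^c}B)-R_I+2\delta\right)}+o(1).
\end{align*}
The first line uses (a) and (b). The second uses Cauchy--Schwarz, then concavity
of the square root and (c). The third is Lemma~\ref{lemma:typical}. By
\eqref{eq:SW}, the last line is at most $2^{-n\delta/2}+o(1)$. Summing over the
$2^m-1$ terms of \eqref{eq:expand} and using Step~1 proves \eqref{eq:decode}.
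\end{IEEEproof}

\medskip
These are the two standard results used above.

\medskip
\begin{lemma}[{Uhlmann \cite{Uhlmann}; Fuchs and van de Graaf \cite{FvdG}}]
\label{lemma:Uhlmann}
Let $\ket{\alpha}\in K\ox L$ and $\ket{\beta}\in K\ox L'$ be unit vectors with
marginals $\alpha^K$ and $\beta^K$, and let $\dim L\leq\dim L'$. Then there is an
isometry $W:L\to L'$ with
\[
  \bigl\|W\ket{\alpha}-\ket{\beta}\bigr\|^2
  =2-2\bigl\|\sqrt{\alpha^K}\sqrt{\beta^K}\bigr\|_1\leq\|\alpha^K-\beta^K\|_1 .
\]
\end{lemma}

\begin{lemma}[{Typical subspace \cite{Schumacher}}]
\label{lemma:typical}
Let $\tau$ be a state of entropy $s$ and let $\delta>0$. The $\delta$-typical
projector $\Pi$ of $\tau^{\ox n}$ is its spectral projector for the interval
$[2^{-n(s+\delta)},2^{-n(s-\delta)}]$. It satisfies
\[
  \Tr\Pi\tau^{\ox n}\to1,\qquad\|\Pi\|_2^2\leq2^{n(s+\delta)},\qquad
  \|\Pi\tau^{\ox n}\|_2^2\leq2^{-n(s-\delta)} .
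\]
\end{lemma}
The limit is the weak law of large numbers, and the two bounds hold because the
eigenvalues of $\tau^{\ox n}$ sum to $1$.

\medskip
Lemma~\ref{lemma:decoder} contains the simultaneous decoding lemma of
\cite[Lemma~19]{SW}. Indeed, \eqref{eq:collision} is the definition of a
$2$-universal family with $2^{nR_i}$ values, and the POVM with elements
$W_u^\dagger(\one\ox\proj{\bx})W_u$ has average error probability
$\sum_\bx\|(\one-\proj{\bx}^Y)W_{F(\bx)}\ket{\psi_\bx}\|^2$, which is at most the
sum in \eqref{eq:decode}. The distribution of $F$ does not refer to $B$. Adding
the expected errors therefore gives one code for any fixed number of decoders,
provided that \eqref{eq:SW} holds for each of them.

\end{document}
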